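# The Optimal Exponent of Averaged Mirror Descent: Periodic Step Sizes for Entropic Gromov–Wasserstein Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged Mirror Descent (AMD) was introduced by Marks, Rioux and Passeggeri as a convergent solver for Entropic Gromov–Wasserstein (EGW) problems with arbitrary costs. Their analysis reaches a fixed stationarity tolerance in $O(\varepsilon^{-2})$ iterations, where $\varepsilon$ is the regularization parameter. We determine how far periodic step sizes can improve this guarantee. First, we show that the exponent $2$ is sharp for constant steps. Next, we give an explicit periodic step sequence which lowers it, for arbitrary costs, to $1+\log_{1+\sqrt2}2\approx1.786$. Our main result is that this exponent is optimal among periodic sequences bounded away from $1$. Any such sequence either needs $\varepsilon^{-1.786\ldots+o(1)}$ iterations on an explicit pair of finite metric spaces, or cycles forever on another pair.

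## 1. Introduction

The Gromov–Wasserstein distance [14] compares two metric measure spaces through the coupling that least distorts their internal distances. It is usually computed with an entropic penalty of weight $\varepsilon$. Linearizing the resulting EGW objective gives an entropic optimal transport (EOT) problem, to which Sinkhorn's algorithm applies [4]. Iterating this operation yields the Mirror Descent method of [15].

Mirror Descent converges for costs of conditionally negative type, but can oscillate otherwise [8]. General costs were treated in [16] by dual methods. More recently, Marks, Rioux and Passeggeri [13] showed that it suffices to average each EOT solution with the current iterate. Their analysis, based on [5], uses a constant step of order $\varepsilon$ and bounds the smallest squared residual in $J$ iterations by $O(\varepsilon^{-2}/J)$. In their experiments this step is too small to be practical, and much larger ones often work.

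For gradient descent on convex functions, the value of large steps is now well understood. Altschuler and Parrilo [1] reduced the exponent of the condition number from $1$ to the *silver exponent*
$$\theta:=\log_\rho2=0.7864\ldots,\qquad \rho:=1+\sqrt2,$$
by a recursive step sequence; see also [7]. Following [12, 10], the silver rates were shown to be optimal in [17, 11, 9]. These results do not settle the EGW case. The upper bounds require convexity, whereas the EGW cost matrix is indefinite. The lower bounds use freely designed convex functions, whereas an EGW instance must be built from two metrics and Shannon's entropy. This leaves two questions: (1) can step sizes alone improve the dependence of AMD on $\varepsilon$ for arbitrary costs, and (2) if so, by how much?

We answer both for periodic step sequences bounded away from $1$. For (1), we obtain the rate $O(\varepsilon^{-1-\theta}/J)$. The proof glues blocks of steps as in [1, 7], using identities that hold for any symmetric bilinear form. For (2), we prove that $\theta$ cannot be lowered, by means of two examples. In the first, the residual stays above $1/2$ until the steps sum to order $1/\varepsilon$. In the second, any sequence whose steps accumulate polynomially faster than ours has a non-stationary periodic orbit. This "slow or cycling" alternative is in the spirit of the heavy-ball analysis in [6]. The second example uses a variant of the checkpoint inequality of [10, 17].

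## 2. Entropic Gromov–Wasserstein problems and AMD

Let $(\mathcal X_i,d_i,\mu_i)$, $i\in\{0,1\}$, be finite metric spaces with fully supported probability measures. Let $\mathcal K$ be the set of their couplings, viewed as vectors, and let $\mathrm M$ be the matrix with entries $2|d_0(a,a')-d_1(b,b')|^2$, indexed by $(a,b)$ and $(a',b')$. Up to an additive constant, the EGW problem is
$$\min_{x\in\mathcal K}F(x),\qquad F(x):=\tfrac12x^{\mathsf T}\mathrm Mx-\varepsilon\mathsf H(x),$$
where $\mathsf H$ is Shannon's entropy.

Put $\phi_x(y):=x^{\mathsf T}\mathrm My-\varepsilon\mathsf H(y)$, and let $\mathsf T(x)$ be its minimizer over $\mathcal K$. We assume throughout that this EOT problem is solved exactly. Since $-\mathsf H$ is $1$-strongly convex for $\|\cdot\|_1$ by Pinsker's inequality,
$$\phi_x(y)-\phi_x(\mathsf T(x))\ge\tfrac\varepsilon2\|y-\mathsf T(x)\|_1^2\qquad(y\in\mathcal K).\tag{1}$$
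Given $x_0\in\mathcal K$ and steps $\alpha_j\in(0,1]$, AMD sets
$$\tilde x_j=\mathsf T(x_j),\qquad x_{j+1}=(1-\alpha_j)x_j+\alpha_j\tilde x_j .$$
As in [13], stationarity is measured by the *residual* $\|x_j-\tilde x_j\|_1$. Write
$$L:=\|\mathrm M\|_{\max},\qquad \kappa:=L/\varepsilon,\qquad \Delta:=F(x_0)-\min_{\mathcal K}F,$$
and assume $\kappa\ge1$. Theorem 1 of [13] states that, for $\alpha_j=1/(4\kappa)$,
$$\min_{j<J}\|x_j-\tilde x_j\|_1^2\le\frac{32}{3}\,\frac{\kappa\Delta}{\varepsilon J}.\tag{2}$$

An *instance* consists of two spaces and an initial coupling. Let $\mathcal C(L,\varepsilon)$ be the class of instances with $\|\mathrm M\|_{\max}=L$ and $\Delta\le L$. The second condition always holds for $x_0=\mu_0\otimes\mu_1$. For any $x_0$ we have
$$\Delta\le L/2+\varepsilon\log(|\mathcal X_0||\mathcal X_1|).\tag{3}$$

## 3. A faster step sequence

Let $k=\lceil\log_\rho(\kappa/2)\rceil\ge0$, and define positive numbers $\gamma_0<\dots<\gamma_k$ by
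$$\gamma_k=\tfrac12,\qquad \gamma_{i+1}=\gamma_i\Big(1+\gamma_i+\sqrt{1+(1+\gamma_i)^2}\Big).$$
Define blocks of steps by concatenation:
$$\mathcal B_0=\Big(\frac{\gamma_0}{1+\gamma_0}\Big),\qquad \mathcal B_{i+1}=\Big(\mathcal B_i,\ 1-\frac{(1+\gamma_i)^2}{1+\gamma_{i+1}},\ \mathcal B_i\Big).$$
The block $(\mathcal B_k,\frac12)$ has $n=2^{k+1}\le2.5\,\kappa^\theta$ steps, all in $(0,\frac12]$.

**Theorem 1** (Acceleration for arbitrary costs). *Let $\mathrm M$ be any symmetric matrix with $\|\mathrm M\|_{\max}\le L$, and run AMD by repeating the block $(\mathcal B_k,\frac12)$. Then, for every $J\ge n$,*
$$\min_{j<J}\|x_j-\tilde x_j\|_1^2\le10\,\frac{\kappa^{\theta}\Delta}{\varepsilon J}.$$

**Remark 2** (The role of convexity). If $\mathrm M$ is positive semidefinite, AMD is gradient descent on a strongly convex dual problem (compare [2]), and the exponent $\theta$ is expected from [1]. Theorem 1 shows that it survives for indefinite $\mathrm M$. The method still uses one EOT solve per iteration and needs no decomposition of $\mathrm M$.

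## 4. Lower bounds

### 4.1. Slow progress under short steps

Our first example does not depend on the steps, so it also applies to adaptive rules.

**Theorem 3** (Slow progress). *There is an absolute constant $c>0$ such that, for all sufficiently large $\kappa$, some instance in $\mathcal C(L,\varepsilon)$ with $O(\kappa)$ points has the following property. For every step sequence in $(0,1]$,*
$$\|x_j-\tilde x_j\|_1\ge\tfrac12\qquad\text{whenever}\qquad\sum_{i<j}\alpha_i\le c\kappa .$$

With $\alpha_j=1/(4\kappa)$, the residual therefore stays at least $1/2$ for $4c\kappa^2$ iterations. At this horizon, (2) is attained up to an absolute constant.

### 4.2. Cycling under long steps

By Theorem 3, a faster sequence must have a larger mean step. The next result limits how large it can be.

**Theorem 4** (Cycling). *Fix $0<p<\theta$ and $\bar\alpha<1$. There is a constant $C=C(p,\bar\alpha)$ such that the following holds for $\kappa\ge C$. Let $(\alpha_j)\subset(0,\bar\alpha]$ be periodic, and suppose that some run of at most $\kappa^p$ consecutive steps has sum at least $40$. Then there is an instance in $\mathcal C(L,\varepsilon)$, on spaces with at most $C$ points, whose AMD iterates are periodic and satisfy $\inf_j\|x_j-\tilde x_j\|_1>0$.*

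The sequence may depend on $L$ and $\varepsilon$, and its period may be arbitrarily long.

### 4.3. The optimal exponent

Call a step sequence *convergent* if $\inf_j\|x_j-\tilde x_j\|_1=0$ on every instance in $\mathcal C(L,\varepsilon)$. Its *complexity* is the least $J$ such that $\min_{j<J}\|x_j-\tilde x_j\|_1<\frac12$ on every such instance.

**Corollary 5** (Optimal exponents). *Fix $\bar\alpha\in[\frac12,1)$ and let $\kappa\to\infty$.*

1. *The least complexity of a convergent constant sequence in $(0,1]$ is $\Theta(\kappa^2)$.*
2. *The least complexity of a convergent periodic sequence in $(0,\bar\alpha]$ is $\kappa^{1+\theta+o(1)}$.*

*In particular, no choice of periodic sequences in $(0,\bar\alpha]$ satisfies the bound of Theorem 1 for all $J\ge\kappa$ with $10\kappa^\theta$ replaced by $O(\kappa^p)$, where $p<\theta$.*

## 5. Proofs of main results

We begin with a lemma which lets us build examples from arbitrary kernels.

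**Lemma 6** (Metric realization). *Let $K_0,K_1$ be nonzero symmetric kernels on finite probability spaces $\mathcal Y_0,\mathcal Y_1$ with full support. For a coupling $\pi$ of these spaces, let $\mathsf T'(\pi)$ solve the EOT problem with parameter $\varepsilon$ and cost*
$$(a,b)\mapsto\sum_{a',b'}K_0(a,a')K_1(b,b')\pi(a',b').$$
*If $L\ge72\|K_0\|_{\max}\|K_1\|_{\max}$, there are metric measure spaces $\mathcal X_i=\mathcal Y_i\times\{1,2,3\}$ with $\|\mathrm M\|_{\max}=L$, and an affine $\ell_1$-isometric embedding $\iota$ of couplings, such that $\mathsf T\circ\iota=\iota\circ\mathsf T'$.*

*Proof.* Let $R=\frac12(\|K_0\|_{\max}\|K_1\|_{\max})^{1/2}$. Choose scalar multiples $K_i'$ of $K_i$ with $\|K_i'\|_{\max}=R$ and $-4K_0'\otimes K_1'=K_0\otimes K_1$. Split the mass of each point evenly among its three copies, and let $\iota$ do the same for couplings.

Fix $D\ge7R$. Place copies of distinct points $a,a'$ at distance $D+K_i'(a,a')$, and distinct copies of $a$ at distance $\frac32(D+K_i'(a,a))$. All nonzero distances are within a factor $2$ of each other, so this is a metric.

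The mean distance from a copy of $a$ to the copies of $a'$ is $D+K_i'(a,a')$, including when $a=a'$. Hence $\mathrm M\iota(\pi)$ is the stated cost plus a function of $a$ and a function of $b$, and these do not affect the minimizer. By uniqueness, the minimizer is invariant under permutations of the copies, so it lies in the range of $\iota$. Since $\mathsf H\circ\iota=\mathsf H+\log9$, it equals $\iota(\mathsf T'(\pi))$.

Finally, $\|\mathrm M\|_{\max}\le2(12R)^2\le L$ when $D=7R$. This norm is continuous and unbounded in $D$, so some $D$ gives equality. ∎

### 5.1. Proof of Theorem 1

Write $\langle y,z\rangle=y^{\mathsf T}\mathrm Mz$ and $q(y)=\langle y,y\rangle$, which may be negative. A block with $\prod(1-\alpha_j)=1/(1+\gamma)$ takes $x$ to $x'=(x+\gamma a)/(1+\gamma)$, where $a\in\mathcal K$ is an average of the EOT solutions computed in the block. Call the block *$\gamma$-admissible* if, for every $x\in\mathcal K$,
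$$\phi_x(\mathsf T(x'))-\phi_x(a)-\tfrac\gamma2\,q(a-\mathsf T(x'))\ge0.\tag{4}$$

We show that $\mathcal B_i$ is $\gamma_i$-admissible. For $\mathcal B_0$ we have $a=\mathsf T(x)$ and $\gamma_0\le\rho^{-k}/2\le\varepsilon/L$. Thus (4) follows from (1) and $q\le L\|\cdot\|_1^2$.

**Gluing two blocks.** Put $\gamma=\gamma_i$ and $\Gamma=\gamma_{i+1}$, so that $(\Gamma-\gamma)^2=2\gamma^2(1+\Gamma)$. Set
$$W=\frac{\gamma}{1+\gamma},\qquad S=\frac{\Gamma-\gamma}{1+\gamma},\qquad \omega=\Gamma-S=W(1+\Gamma).$$
Then $S>\gamma$ and
$$\gamma S=W(\Gamma-\gamma),\qquad S^2=2W\omega.\tag{5}$$

Take $x$ as the origin and write $\psi(y)=\phi_x(x+y)$. In these coordinates, $\mathsf T(z)$ minimizes $\psi+\langle z,\cdot\rangle$. Let $x',x'',x'''$ be the iterates after the first block, the middle step and the second block. Let $a,b$ be the averages of the two blocks, and put $u=\mathsf T(x')$ and $v=\mathsf T(x''')$. Then
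$$x'=Wa,\qquad x'''-x''=\gamma(b-x'''),\qquad x'''=\frac{\Gamma c}{1+\Gamma},\qquad \Gamma c:=\gamma a+(S-\gamma)u+\omega b .$$

The following quantities are nonnegative, the first two by (4) and the others by optimality of $u$ and $v$. The weights are nonnegative because $\Gamma\ge2\gamma$ and $0<\omega\le\Gamma$.

| Quantity | Weight |
|---|---|
| $\psi(u)-\psi(a)-\frac\gamma2q(a-u)$ | $\gamma$ |
| $\psi(v)-\psi(b)-\langle x'',b-v\rangle-\frac\gamma2q(b-v)$ | $\Gamma^2/\gamma$ |
| $\psi(u)-\psi(v)+\langle x''',u-v\rangle$ | $\omega$ |
| $\psi(b)-\psi(u)+\langle x',b-u\rangle$ | $\Gamma$ |
| $\psi(b)-\psi(v)+\langle x''',b-v\rangle$ | $\Gamma^2/\gamma-\omega-\Gamma$ |

In the weighted sum, the values of $\psi$ contribute
$$\Gamma\psi(v)-\gamma\psi(a)-(S-\gamma)\psi(u)-\omega\psi(b)\le\Gamma(\psi(v)-\psi(c)),$$
by convexity. With $e=a-u$ and $f=u-b$, the remaining terms equal
$$\begin{aligned}&-\tfrac{\gamma^2}2q(e)-\tfrac{\Gamma^2}2q(b-v)+\Gamma^2\langle b-c,b-v\rangle+W\Gamma\langle c-a,f\rangle\\&\qquad=-\tfrac{\Gamma^2}2q(c-v)+\Big[\tfrac{\Gamma^2}2q(c-b)-\tfrac{\gamma^2}2q(e)+W\Gamma\langle c-a,f\rangle\Big].\end{aligned}$$
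Since $\Gamma(c-b)=\gamma e+Sf$ and $\Gamma(c-a)=-(\Gamma-\gamma)e-\omega f$, the bracket is
$$\big(\gamma S-W(\Gamma-\gamma)\big)\langle e,f\rangle+\big(\tfrac12S^2-W\omega\big)q(f),$$
which vanishes by (5). Dividing by $\Gamma$ gives (4) for $\mathcal B_{i+1}$.

**The last step.** Keep the origin at the start of the period. The block $\mathcal B_k$ leads to $x'=a/3$. With $u=\mathsf T(x')$, the last step leads to $x^+=a/6+u/2$. By (1) and (4),
$$\begin{aligned}\psi(0)-\psi(u)-\tfrac13\langle a,u\rangle&\ge\tfrac\varepsilon2\|u\|_1^2,\\ \psi(a)-\psi(u)+\tfrac13\langle a,a-u\rangle&\ge\tfrac\varepsilon2\|a-u\|_1^2,\\ \psi(u)-\psi(a)-\tfrac14q(a-u)&\ge0.\end{aligned}$$
Adding these with weights $\frac23,\frac13,\frac12$ and using convexity of $\|\cdot\|_1^2$ gives
$$\tfrac23\psi(0)-\tfrac16\psi(a)-\tfrac12\psi(u)-\tfrac12q(x^+)\ge\tfrac\varepsilon2\|x'-u\|_1^2 .$$
By convexity of $\psi$, the left side is at most $\psi(0)-\psi(x^+)-\frac12q(x^+)$, which is the decrease of $F$ over the period. Summing over $\lfloor J/n\rfloor\ge J/(2n)$ periods bounds the smallest squared residual by $4n\Delta/(\varepsilon J)$. ∎

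### 5.2. Proof of Theorem 3

The iterates will be mixtures of rotations of a discrete circle. Their mass is always pushed in one direction, but travels at bounded speed.

**The instance.** Let $A$ be the largest integer with $m:=100A+1\le\kappa/7200$. For $0\le g<m$, put $g'=\min(g,m-1-g)$ and
$$\delta(g)=\begin{cases}0,&g'=0,\\4,&1\le g'\le3A,\\3,&g'>3A.\end{cases}$$
Because $\delta(g)=\delta(m-1-g)$, there is an even function $w$ on $\mathbb Z_{2m}$ with $w(g+m)=-w(g)$ and $w(g+1)-w(g)=\delta(g)$ for $0\le g<m$. Extend $\delta$ to $\mathbb Z_{2m}$ by this last formula, so that $\delta(-1-g)=-\delta(g)$.

Let $s=(m-1)/2$. Let $k_1$ equal $1$ on $\{-s,\dots,s\}$ and $-1$ elsewhere, and put
$$k_0(t)=\tfrac m2\big(w(t-s)+w(t+s)\big)=\tfrac m2\,\delta(t-s-1).$$
Both functions are even and change sign under a shift by $m$. The function $g\mapsto\frac1{2m}\sum_tk_0(t)k_1(t+g)$ has increments $\frac2mk_0(g+s+1)=\delta(g)$. It also changes sign under a shift by $m$, so it equals $w$.

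Apply Lemma 6 to two uniform copies of $\mathbb Z_{2m}$, with
$$K_0(a,a')=50\varepsilon k_0(a-a'),\qquad K_1(b,b')=k_1(b-b').$$
This is allowed since $\|K_0\|_{\max}\le100m\varepsilon$. By (3), $\Delta\le L$ for large $\kappa$.

For a probability vector $z$ on $\{1,\dots,m\}$, let $\pi_z(a,b)=z(i)/(4m)$ when $b-a\in\{i,1-i\}$. The map $z\mapsto\pi_z$ is an affine $\ell_1$-isometry. The cost generated by $\pi_z$ at such a pair is $25\varepsilon(Pz)_i$, where
$$P_{il}=w(i-l)+w(i+l-1).$$
This cost is translation invariant, so $\mathsf T'(\pi_z)=\pi_y$ with $y(i)\propto e^{-25(Pz)_i}$. We start from the point mass $z_0$ at $5A$.

**Estimates on $P$.** The increment $P_{i+1,l}-P_{il}=\delta(i-l)+\delta(i+l-1)$ always has absolute value at most $8$. For $4A\le l\le6A$, it is:

- $0$ if $i<l-1-3A$;
- $-1$ if $l-1-3A\le i\le l-2$;
- at least $3$ if $l-1\le i\le90A$;
- at least $-1$ at the remaining $10A$ indices.

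Summing, for such $l$ and for $4A-1\le k\le6A$, we obtain
$$P_{il}-P_{kl}\ge\begin{cases}-(i-k),&i\ge k,\\2(i-k),&i\ge k\ge l-1,\\ \min(k-i,A)\ge(k-i)/6,&i\le k\le l-1.\end{cases}\tag{6}$$

**The dynamics.** Let $\Psi(z)=\sum_lz(l)e^{|l-5A|}$. Let $R\ge0$ be the least integer for which $z$ has mass at most $0.01$ outside $[5A-R,5A+R]$. Then $e^R\le100\Psi(z)$. Suppose that $R\le A$.

Average (6) over $l$, first with $k=5A+R$ and then with $k=5A-R-1$. At distance $t$ outside $[5A-R-1,5A+R]$, the value of $Pz$ exceeds its value at the nearer endpoint by at least $(0.99/6-0.08)t$. There $y(i)\le e^{-2t}$, and so
$$\Psi(y)\le e^{R+1}\Big(1+2\sum_{t\ge1}e^{-t}\Big)\le600\,\Psi(z).\tag{7}$$

Next, let $k+1$ be a median of $z$, which lies in $[4A,6A]$. For $i\ge k$, (6) gives
$$(Pz)_i-(Pz)_k\ge(2\cdot0.49-0.5-0.08)(i-k)=0.4(i-k).$$
The set $\{i\ge k+1\}$ thus has $y$-mass at most $\sum_{t\ge1}e^{-10t}<\frac14$ and $z$-mass at least $\frac12$. Hence $\|z-y\|_1\ge\frac12$.

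Suppose now that $\sum_{i<j}\alpha_i\le(A-5)/600$. Induction using (7) gives $\Psi(z_j)\le\exp(600\sum_{i<j}\alpha_i)\le e^A/100$. Thus $R\le A$ at each of these iterates, and the residual is at least $\frac12$. Since $A$ is of order $\kappa$, the theorem follows. ∎

### 5.3. Proof of Theorem 4

The exponent $\theta$ enters through the following inequality, proved in Appendix A. It is a weighted variant of the checkpoint bounds in [10, 17].

**Lemma 7** (Checkpoint inequality). *Place segments of lengths $w_1,b_1,w_2,\dots,b_{n-1},w_n>0$ in a row. For $I\subset\{1,\dots,n-1\}$, delete the segments $b_i$ with $i\in I$, and let $s_1,\dots,s_{|I|+1}$ be the lengths of the remaining pieces. Then*
$$\min_I\ \frac{\prod_ks_k}{\prod_{i\in I}b_i}\le\Big(\sum_iw_i^\theta\Big)^{1/\theta}.$$

Suppose Theorem 4 fails for every $C$. This gives a sequence of counterexamples with $C\to\infty$ and $\kappa\to\infty$. It suffices to construct cycling instances of a fixed size along a subsequence. All asymptotic notation refers to this subsequence.

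We first rescale a short run of steps to a limit set. We then design a matrix whose best responses make an excursion along this set. Finally, we realize the excursion by AMD and close it into an orbit.

#### Step 1. A thin limit set

Fix $p'\in(\max(p,\frac12),\theta)$. Let $\mathcal N(t)$ count the steps of size at least $t$ in the given run. Let $h$ maximize $t^{p'}\mathcal N(t)$ on $(0,1]$, and call a step *long* if it is at least $h$. Then
$$40\le\int_0^1\mathcal N(t)\,dt\le5h^{p'}\mathcal N(h).$$
Hence $\mathcal N(h)\ge8$ and, since $\mathcal N(h)\le\kappa^p$, also $h\ge\kappa^{-p/p'}$.

For $\varphi(t)=\min(t^\theta,t^{1/4})$, summing over the run gives
$$\sum_j\varphi(\alpha_j/h)=\int_0^\infty\varphi'(t)\mathcal N(ht)\,dt\le\mathcal N(h)\int_0^\infty\varphi'(t)t^{-p'}dt=O(\mathcal N(h)).$$
There are at least $\mathcal N(h)/4$ disjoint subruns which begin and end with a long step and contain a third long step. On one of them, $\sum\varphi(\alpha_j/h)=O(1)$. Shift the indices so that this subrun is $\alpha_0,\dots,\alpha_{n_0-1}$. Its ratios $\alpha_j/h$ are bounded, and therefore so are $\sum(\alpha_j/h)^\theta$ and $\sum\alpha_j/h$.

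For $0\le j\le n_0$, put
$$P_j=\prod_{i<j}(1-\alpha_i)^{-1},\qquad t_j=(P_j-1)/h .$$
Since $\alpha_i\le\bar\alpha$, we have $1\le P_j=O(1)$. Moreover $t_{j+1}-t_j=P_{j+1}\alpha_j/h$, so $\sum(t_{j+1}-t_j)^\theta=O(1)$.

Pass to a subsequence along which $\{t_j\}$ converges in Hausdorff distance to a compact set $E$, with minimum $0$ and maximum $\tau$. A *gap* is a component of $[0,\tau]\setminus E$. We may assume that the three long steps converge to gaps of length at least $1$. The first begins at $0$ and the last ends at $\tau$.

We may also assume that, for each $k$, the $k$-th longest interval $(t_j,t_{j+1})$ converges, with limiting length $\ell_k\ge0$. Missing intervals are given length zero. The nondegenerate limits are distinct gaps. The $k$-th longest interval has length $O(k^{-1/\theta})$ uniformly, so dominated convergence gives $\sum\ell_k=\tau$. In particular, $E$ has Lebesgue measure zero.

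Fatou's lemma gives $\sum\ell_k^\theta<\infty$, and hence $\ell_k=o(k^{-1/\theta})$ by monotonicity. Deleting the $k$ longest gaps leaves at most $k+1$ closed intervals of total length $o(k^{1-1/\theta})$. By Hölder's inequality, the sum of the $\theta$-th powers of their lengths tends to zero as $k\to\infty$. This is the classical argument of [3].

Apply Lemma 7 to those intervals lying between the first two long gaps, taking each $w_i$ slightly larger than the true length. We obtain
$$0=r_0<l_1\le r_1<\dots<l_m\le r_m<l_{m+1}\le r_{m+1}<\tau$$
and numbers $s_k>r_k-l_k$ for $1\le k\le m$. Each $(r_k,l_{k+1})$ is a gap, whose length we denote by $b_k$. The long gaps are $(0,l_1)$, $(r_m,l_{m+1})$ and $(r_{m+1},\tau)$. The ratio $\prod_{k=1}^ms_k/\prod_{k=1}^{m-1}b_k$ can be made arbitrarily small. Setting
$$g_0=1,\qquad g_k=g_{k-1}(b_{k-1}/s_k)^2,\qquad \gamma=2\tau+2,$$
we may therefore require
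$$g_m\ge\gamma(1+\tau^2).\tag{8}$$

#### Step 2. An excursion of best responses

We construct *actions* $1,\dots,N$, a symmetric matrix $G$, a vector $u$, and times $0=\sigma_1<\sigma_2<\dots<\sigma_{N+1}=\tau$. Here $\sigma_2=l_1$, and every $\sigma_i$ with $i\ge2$ is the right endpoint of a gap. Action $v(t)=i$ is played on $[\sigma_i,\sigma_{i+1})$, and the *score* of action $i$ is
$$S_i(t)=u_i+\int_0^tG_{i,v(s)}\,ds .$$
We will ensure that:

- **(a)** $u_1=0$, $u_i>0$ for $i\ge2$, and $G_{11}<0$;
- **(b)** for $t\in E\cap[\sigma_2,\tau)$, the score of $v(t)$ is negative and strictly below all other scores;
- **(c)** $S_i(\tau)>\tau\max_lu_l$ for every $i$.

Let $\xi>0$ be small. For $1\le k\le m$, choose right endpoints of gaps $d_k\le d_k'$ in $[l_k,r_k]$ with
$$r_k-d_k\le\xi,\qquad r_k-d_k'\le\xi(d_k'-d_k).\tag{9}$$
If $r_k$ is itself such an endpoint, take $d_k=d_k'=r_k$. Otherwise $r_k>l_k$, and such endpoints accumulate at $r_k$ from the left because $E$ has measure zero. Put $d_0'=0$.

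Play an action $\mathsf C_0$ from time $0$. For each $k$, play actions $\mathsf A_k,\mathsf B_k,\mathsf C_k$ from the times $l_k,d_k,d_k'$ respectively. Finally, play an action $\mathsf Z$ from time $l_{m+1}$. Empty playing intervals are allowed for now. The two switches just before $r_k$ serve the same purpose as the bending of trajectories in [17].

Put $c_k=g_k(r_k-d_k)$ and $a_k=c_k+(1+\xi)g_k(d_k-l_k)$, and set
$$\begin{gathered}G(\mathsf A_k,\mathsf A_k)=G(\mathsf A_k,\mathsf B_k)=(1+\xi)g_k,\\ G(\mathsf B_k,\mathsf B_k)=G(\mathsf B_k,\mathsf C_k)=G(\mathsf C_k,\mathsf C_k)=g_k,\qquad G(\mathsf C_0,\mathsf C_0)=1,\\ G(\mathsf C_{k-1},\mathsf A_k)=G(\mathsf C_{k-1},\mathsf B_k)=-a_k/b_{k-1},\qquad G(\mathsf C_{k-1},\mathsf C_k)=-c_k/b_{k-1}.\end{gathered}$$
Up to symmetry, all other entries not involving $\mathsf Z$ are zero. Let $u_{\mathsf C_0}=u_{\mathsf Z}=0$, and let
$$u_X=-G(\mathsf C_{k-1},X)(r_{k-1}-d'_{k-1})\qquad\text{for }X\in\{\mathsf A_k,\mathsf B_k,\mathsf C_k\}.$$
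Thus $0\le u_X=O(\xi)$.

The scores of these three actions are nonnegative up to time $r_{k-1}$. Afterwards they are affine between the following values, where the inequalities for $\mathsf A_k$ come from (9).

| Time | $r_{k-1}$ | $l_k$ | $d_k$ | $d_k'$ | $l_{k+1}$ |
|---|---|---|---|---|---|
| $\mathsf A_k$ | $0$ | $-a_k$ | $-c_k$ | $\ge0$ | $\ge0$ |
| $\mathsf B_k$ | $0$ | $-a_k$ | $-c_k$ | $-g_k(r_k-d_k')$ | $g_kb_k$ |
| $\mathsf C_k$ | $0$ | $-c_k$ | $-c_k$ | $-g_k(r_k-d_k')$ | $g_kb_k$ |

Likewise, $\mathsf C_0$ has score $g_0b_0$ at $l_1$. On $[l_{k+1},l_{m+1}]$, the scores of $\mathsf A_k$ and $\mathsf B_k$ are constant. For $0\le k<m$, the score of $\mathsf C_k$ decreases there by at most
$$g_{k+1}(r_{k+1}-l_{k+1})^2/b_k+O(\xi)<g_{k+1}s_{k+1}^2/b_k=g_kb_k,$$
so it stays nonnegative. Consequently, on each $[l_k,r_k]$ with $1\le k\le m$, the played action has a nonpositive score, minimal among the actions other than $\mathsf Z$.

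Set $G(\mathsf Z,X)=\gamma$ for all $X\ne\mathsf C_m$, including $X=\mathsf Z$, and
$$G(\mathsf Z,\mathsf C_m)=-\gamma\,\frac{d_m'+r_{m+1}-l_{m+1}}{l_{m+1}-d_m'}\in[-\gamma\tau,0].$$
The score of $\mathsf Z$ equals $\gamma t$ up to time $d_m'\ge1$, and is at least $\gamma-\gamma\tau\xi\ge0$ on $[d_m',r_m]$. On $[l_{m+1},\tau]$ it equals $\gamma(t-r_{m+1})$. On that interval, the score of $\mathsf C_m$ is at least $\gamma$ by (8), and every remaining score is at least $\gamma(t-l_{m+1})$. Thus (b) holds with weak inequalities, and all final scores are at least $\gamma$.

Discard the actions that are never played, and number the rest in playing order. Subtract $2$ from every entry of $G$, which lowers every score by $2t$. Now $G_{11}=-1$, the played scores in (b) are at most $-2$, and all final scores are at least $2$.

It remains to break ties. For $2\le i\le N$, let $\bar\sigma_i$ be the midpoint of the gap ending at $\sigma_i$. Add $-\xi(i+l)$ to $G_{il}$ and $\xi\sum_{2\le k\le i}\bar\sigma_k$ to $u_i$. Every score changes by $O(\xi)$, and $S_i-S_{i-1}$ changes by $\xi(\bar\sigma_i-t)$. For $t\in E\cap[0,\tau)$, this is negative when $i\le v(t)$ and positive otherwise. Hence (a)–(c) hold for small $\xi$, which we now fix. The margins in (b) are uniform, since each $E\cap[\sigma_i,\sigma_{i+1})$ is compact.

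#### Step 3. The EGW instance

Add an action $0$, which will carry almost all the mass between excursions. Put $V=\{0,\dots,N\}$, $\Lambda=\log^2\kappa$ and $U=4\log\kappa$. For a parameter $\beta\in[0,U]$, define a symmetric matrix by
$$Q_{00}=0,\qquad Q_{01}=\beta,\qquad Q_{0i}=\Lambda u_i\ \ (i\ge2),\qquad Q_{il}=\Lambda G_{il}/h\ \ (i,l\ge1).$$
Then $\|Q\|_{\max}=O(\Lambda/h)=o(\kappa)$.

Let $\mathcal Y_0=V$ be uniform, and let $\mathcal Y_1=\{0,1\}$ have mass $\nu=1/(2|V|)$ at $1$. Take $K_0=\varepsilon Q/\nu$ and $K_1(b,b')=bb'$. For large $\kappa$, Lemma 6 applies and (3) gives $\Delta\le L$.

The couplings are $\pi_z(i,1)=\nu z(i)$ and $\pi_z(i,0)=\nu(2-z(i))$, where $z$ is a probability vector on $V$. We have $\mathsf T'(\pi_z)=\pi_y$, where $y(i)/(2-y(i))\propto e^{-(Qz)_i}$. The response $y$ is positive and continuous in $(z,\beta)$, and
$$\tfrac12e^{(Qz)_l-(Qz)_i}\le y(i)/y(l)\le2e^{(Qz)_l-(Qz)_i}.\tag{10}$$

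#### Step 4. Closing the orbit

Choose a multiple $n$ of the period so large that $n_0,\dots,n-1$ splits into two consecutive stretches, each with $\prod(1-\alpha_j)\le\kappa^{-3}$. For $j<n_0$, let $v_j$ be the largest $i$ with $\bar\sigma_i<t_j$, or $1$ if there is none, and put $V_j=\{v_j\}$. For $n_0\le j<n$, put $V_j=\{0,1\}$.

Consider a modified iteration $z_{j+1}=(1-\alpha_j)z_j+\alpha_jy_j$. Here $y_j$ is the response to $z_j$, unless that response has mass below $1-\kappa^{-3}$ on $V_j$. In that case, we rescale it on $V_j$ and on the complement so that this mass equals $1-\kappa^{-3}$. Let
$$\omega_j=(Qz_j)_0-(Qz_j)_1,\qquad \mathcal Z=\{z:\ z(0)\ge1-h/\sqrt{\log\kappa}\}.$$
By Brouwer's theorem, the continuous map
$$(z_0,\beta)\mapsto\big(\mathrm{proj}_{\mathcal Z}\,z_n,\ \mathrm{proj}_{[0,U]}(\beta+\omega_n-U)\big)$$
has a fixed point in $\mathcal Z\times[0,U]$. We show that neither the projections nor the rescalings have any effect at this point.

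*The excursion.* For $j\le n_0$ we have $P_jz_j=z_0+h\sum_{i<j}(t_{i+1}-t_i)y_i$. The switching times of $(v_j)$ converge to the $\sigma_i$. Hence, uniformly in $j$,
$$\begin{aligned}P_j(Qz_j)_i&=\Lambda S_i(t_j)+o(\Lambda)\qquad(i\ge1),\\ P_j(Qz_j)_0&=\Lambda h\int_0^{t_j}u_{v(s)}\,ds+o(\Lambda).\end{aligned}$$
For $1\le j<n_0$, the time $t_j$ is within $o(1)$ of $E\cap[\sigma_{v_j},\sigma_{v_j+1})$, and $v_j\ge2$. Since $h\le1$, properties (a)–(c) give a constant $c>0$ such that
$$\begin{aligned}(Qz_0)_i-(Qz_0)_1&\ge c\Lambda&&(i\ge2),\\ (Qz_j)_i-(Qz_j)_{v_j}&\ge c\Lambda&&(1\le j<n_0,\ i\ne v_j),\\ (Qz_{n_0})_i-(Qz_{n_0})_0&\ge c\Lambda&&(i\ge1).\end{aligned}\tag{11}$$

*The parameter $\beta$.* For $n_0\le j<n$, we have
$$\omega_{j+1}=(1-\alpha_j)\omega_j+\alpha_j\Omega_j,\qquad \Omega_j=Ry_j(1)-\beta+\eta_j,\qquad|\eta_j|\le1,$$
where $R=2\beta-Q_{11}=\Theta(\Lambda/h)$. For large $\kappa$, both $R$ and $|\omega_j|$ are at most $\kappa$. Rescaling preserves $y_j(1)/y_j(0)$, so (10) gives
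$$\tfrac14\min(1,e^{\omega_j})\le y_j(1)\le2e^{\omega_j}.\tag{12}$$

Suppose that $\beta=U$. By (11), $\omega_{n_0}\le-2\log\kappa$, and by (12) this bound persists. Then $\omega_n<U$, contradicting the fixed point equation.

Suppose that $\beta=0$. Then $\Omega_j\ge-1$, so $\omega_j\ge-2$ throughout the second stretch. There $\Omega_j\ge R/30-1\ge U+1$, which gives $\omega_n>U$. This again contradicts the fixed point equation.

Therefore $0<\beta<U$, and so $\omega_n=U$.

*The mass on action $1$.* Put $\omega^*=\log(24U/R)\in[-\log\kappa,0]$. Let $j^*$ be the first index in $[n_0,n]$ with $\omega_j\ge\omega^*$. For $n_0\le j<j^*$, (12) gives $y_j(1)\le48U/R$. Whenever $\omega_j\ge\omega^*$, it gives $Ry_j(1)\ge6U$, and hence
$$\Omega_j\ge U+\tfrac12Ry_j(1).\tag{13}$$

Define $\zeta_{j^*}=0$ and $\zeta_{j+1}=(1-\alpha_j)\zeta_j+\alpha_jy_j(1)$. By induction, (13) gives $\omega_j\ge\omega^*+R\zeta_j/2$ for $j\ge j^*$. It also shows that $\omega_j>U$ would force $\omega_n>U$. Thus $\omega_j\le U$ and $\zeta_j\le4U/R$.

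The responses from time $n_0$ onward therefore contribute at most $52U/R=O(h/\log\kappa)$ to $z_j(1)$. Let $e_0$ be the point mass at $0$ and $\lambda_j=\prod_{n_0\le i<j}(1-\alpha_i)$. We conclude that
$$\|z_j-\lambda_jz_{n_0}-(1-\lambda_j)e_0\|_1=O(h/\log\kappa)\qquad(n_0\le j\le n).\tag{14}$$

*The orbit.* By (14), $z_n\in\mathcal Z$. Hence $z_n=z_0$ and $\omega_0=U$. By (11) and (14), for $n_0\le j<n$ and $i\ge2$,
$$(Qz_j)_i-(Qz_j)_0\ge\lambda_jc\Lambda+(1-\lambda_j)u_i\Lambda-o(\Lambda)\ge U .$$
Combine this with (10), (11) and $\omega_0=U$. Every unmodified response has mass at most $2N\kappa^{-4}<\kappa^{-3}$ outside $V_j$, so no rescaling occurs. Thus $(z_j)$ gives an $n$-periodic orbit of AMD.

If the residual vanished at some point of this orbit, the orbit would be constant. This is impossible, since $y_0$ and $y_1$ concentrate on different actions. The residual therefore has a positive minimum. Starting the orbit at the appropriate phase undoes the index shift of Step 1, which gives the required contradiction. ∎

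### 5.4. Proof of Corollary 5

The upper bounds follow from (2) and Theorem 1, since $\Delta/\varepsilon\le\kappa$.

For a constant step $\alpha$, apply Lemma 6 to two uniform copies of $\{\pm1\}$, with $K_0(a,a')=Laa'/72$ and $K_1(b,b')=bb'$. On the couplings $(1+zab)/4$, AMD reads
$$z\mapsto(1-\alpha)z-\alpha\tanh(\kappa z/72).$$
If $\alpha\ge144/\kappa$, the equation $(2-\alpha)z=\alpha\tanh(\kappa z/72)$ has a root in $(0,1)$, which gives a two-cycle $\pm z$. A convergent constant step is thus below $144/\kappa$, and Theorem 3 shows that its complexity is $\Omega(\kappa^2)$.

For a convergent periodic sequence, fix $0<p<\theta$. For large $\kappa$, Theorem 4 shows that any $\lfloor\kappa^p\rfloor$ consecutive steps sum to less than $40$. Hence $\sum_{i<j}\alpha_i\le40(j/\lfloor\kappa^p\rfloor+1)$, and Theorem 3 gives complexity $\Omega(\kappa^{1+p})$. Letting $p\uparrow\theta$ proves the second claim.

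Finally, a bound with factor $O(\kappa^p)$, where we may assume $p>0$, would imply convergence and complexity $O(\kappa^{1+p})$. This contradicts the second claim if $p<\theta$. ∎

## 6. Conclusion

The $\varepsilon^{-2}$ guarantee of [13] is sharp for constant steps. Periodic steps lower the exponent to $1+\log_{1+\sqrt2}2$ for arbitrary costs, and no convergent periodic sequence bounded away from $1$ lowers it further. Both lower bounds hold for finite metric spaces and the squared distortion.

These lower bounds use a worst-case initial coupling and concern AMD only, so they do not restrict dual or momentum methods. For aperiodic or adaptive steps, and for nonconstant sequences with steps approaching or equal to $1$, we prove only the $\Omega(\varepsilon^{-1})$ bound implied by Theorem 3. The optimal exponent in those cases remains open.

## Appendix A. Proof of Lemma 7

We first show that
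$$x,y\ge0,\quad x+y+xy=1\quad\Longrightarrow\quad x^\theta+y^\theta\ge1.\tag{15}$$
By symmetry, assume $x\le1/\rho$. With $y=(1-x)/(1+x)$, the function $x^\theta+y^\theta$ equals $1$ at $x=0$ and at $x=1/\rho$. Its derivative has the sign of
$$\chi(x)=(1-\theta)\log(y/x)+\log\big((1+x)^2/2\big).$$
We have $\chi(0+)=\infty$, $\chi(1/\rho)=0$ and
$$x(1-x^2)\chi'(x)=-(1-\theta)+2\theta x-(1+\theta)x^2 .$$
This quadratic is negative at $0$ and positive at $1/\rho$. So $\chi$ first decreases and then increases to zero, and it changes sign exactly once. Thus $x^\theta+y^\theta$ first increases and then decreases, which proves (15).

We now follow the extremal argument of [10], by induction on $n$. The case $n=1$ is immediate. Let $Y_I(b)$ be the ratio in the lemma, allowing $b_i=0$ and the value $+\infty$. The function $\min_IY_I$ is positive and continuous on $[0,\infty)^{n-1}$. It tends to zero at infinity: pass to a subsequence on which each coordinate is bounded or diverges, and let $I$ index the divergent ones. It therefore suffices to treat a maximizer $b$. Choose one with $\sum b_i$ as large as possible, and let $\mathcal I$ be its family of minimizing sets.

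Every index $i$ lies in some member of $\mathcal I$, since otherwise increasing $b_i$ would increase the minimum. In particular, all $b_i$ are positive. Adding $i$ to $I$ multiplies $Y_I$ by
$$\frac{s's''}{b_i(s'+b_i+s'')},$$
where $s',s''$ are the lengths of the two new pieces. This factor does not increase as $I$ grows, so $Y_{I\cup I'}Y_{I\cap I'}\le Y_IY_{I'}$. Hence $\mathcal I$ is closed under unions and contains the full set $I^*$.

The family has another member, since otherwise decreasing $b_1$ would increase the minimum. Let $I$ be maximal among the other members, and put $D=I^*\setminus I$. Every member of $\mathcal I$ either contains $D$ or is disjoint from it.

Suppose that $D$ contains adjacent indices $i,i+1$. Perturb $b_i,b_{i+1}$ slightly, keeping their product fixed and increasing their sum. This leaves $Y_{I'}$ unchanged for members $I'$ containing $D$, and increases it for the other members. The result is a maximizer with larger $\sum b_i$, a contradiction.

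Thus $D$ has no adjacent indices, and
$$1=\frac{Y_{I^*}}{Y_I}=\prod_{i\in D}\frac{w_iw_{i+1}}{b_i(w_i+b_i+w_{i+1})}.$$
Each factor equals $Y_{I^*}/Y_{I^*\setminus\{i\}}\le1$, so each equals $1$.

Fix $i\in D$ and put $w=w_i+b_i+w_{i+1}$. Applying (15) to $w_i/w$ and $w_{i+1}/w$ gives $w^\theta\le w_i^\theta+w_{i+1}^\theta$. Merge these three segments into one of length $w$. The induction hypothesis then gives the required bound for a set that does not contain $i$. ∎
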